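\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assum}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\kb}{\bar\kappa}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On the Trade-off Between Communication Rounds and Gradient Steps in Decentralized Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far local gradient steps can replace communication when a fixed network minimizes a sum of smooth strongly convex functions, with condition number $\kappa$, in dimension $p$. If the dimension is unrestricted, accelerated methods are known to be optimal in both resources at once. We prove that no method has this property when $\kappa=p^a$ with $1<a<2$. First, every randomized method that makes at most $p/400$ gradient evaluations needs $\Omega(\sqrt\kappa\log(1/\epsilon))$ rounds to reach a high accuracy $\epsilon$, whatever messages it sends. Second, once the number $Q$ of evaluations exceeds a fixed polynomial in $\kappa p$, the optimal number of rounds is $\Theta(\sqrt{\min\{\kappa,p/\log Q\}}\,\log(1/\epsilon))$. Multiple gradient steps can therefore save a polynomial factor in rounds, with no similarity between the local functions, but any such saving costs a polynomial factor in computation.
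\end{abstract}

\begin{IEEEkeywords}
Distributed Optimization, Communication, Local Gradient Steps, Oracle Complexity.
\end{IEEEkeywords}

\section{Introduction}

A group of $n\ge2$ agents, placed on the nodes of a connected graph, wishes to solve
\begin{equation}\label{eq:prob}
\min_{x\in\R^p}\quad h(x)=\sum_{i=1}^n f_i(x),
\end{equation}
where $f_i$ is smooth and strongly convex with condition number $\kappa$, and can be evaluated only by agent $i$. A method for \eqref{eq:prob} spends some number $R$ of \emph{communication rounds} and some number $Q$ of \emph{gradient evaluations}. Berahas, Bollapragada, Keskar and Wei \cite{balCC} proposed to judge it by
\begin{equation}\label{eq:cost}
\text{Cost}=c_cR+c_gQ,
\end{equation}
with prices $c_c,c_g$ set by the application.

Our starting point is the work of Berahas, Bollapragada and Wei \cite{BBW} on NEAR-DGD$^{t_c,t_g}$, which takes $t_c$ consensus steps and $t_g$ gradient steps per iteration so that it can be tuned to these prices. The premise is that one resource can be exchanged for the other. However, their exact convergence result needs $t_g$ to fall to one, and the dimension-free theory suggests that there is nothing to exchange. We ask whether a trade-off exists among \emph{all} methods. Five lines of research bear on this question.
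\begin{enumerate}
\item \textbf{Dimension-free complexity.} Methods that stay in the span of the vectors they have seen need $\Omega(\sqrt\kappa\log(1/\epsilon))$ rounds \cite{AS,Scaman}, and a single method attains the optimal $R$ and $Q$ together \cite{KSR}. Local steps can match this number of rounds \cite{ProxSkip}.
\item \textbf{Lower bounds for randomized methods.} Randomly rotated chains remove the span assumption \cite{WS,Wood}, but they need a dimension larger than $R^2$.
\item \textbf{Matrix--vector queries.} The reduction of adaptive methods to block Krylov methods in \cite{Chewi} needs $p>Q^2$. Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW} allow $Q$ to be proportional to $p$, but they count queries and not rounds. Dogariu \cite{Dog} studies queries against rounds for Gaussian sampling.
\item \textbf{Parallel optimization.} Lower bounds for batches of non-adaptive queries to one function appear in \cite{Nem,DG,BJLLS}. The wall function of Bubeck, Jiang, Lee, Li and Sidford \cite{BJLLS} gives $\tilde\Omega(\sqrt p)$ rounds for nonsmooth functions.
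\item \textbf{Interior-point methods and annealing.} Path following has been used for decomposition \cite{NS} and for distributed linear programming \cite{Ghadiri}. The entropic barrier \cite{BE} connects it to simulated annealing \cite{KV,AH}.
\end{enumerate}

Our main result is that the trade-off exists. Fix the network, write $\ell=\log(1/\epsilon)$, and let $R^\star(Q)$ be the least number of rounds that suffices with $Q$ evaluations. In the ranges specified in Theorem~\ref{thm:main}, and up to constant factors,
\begin{equation}\label{eq:headline}
R^\star(Q)\asymp
\begin{cases}
\sqrt\kappa\,\ell, & C\sqrt\kappa\,\ell\le Q\le p/400,\\[2pt]
\sqrt{\min\{\kappa,\;p/\log Q\}}\;\ell, & Q\ge(\kappa p)^C.
\end{cases}
\end{equation}
For example, take $\kappa=p^{3/2}$ and ignore logarithms. Then $p^{3/4}$ evaluations suffice, and $p^{1/2}$ rounds suffice, but every method needs either $p$ evaluations or $p^{3/4}$ rounds. We know of no earlier proof that the two optima are incompatible for randomized methods on this class.

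The central step is the first line of \eqref{eq:headline}. It has to hold when both $R^2$ and $Q^2$ far exceed $p$. In that regime the agents do learn something about later parts of a hard instance, so we cannot argue that these parts stay hidden. We instead follow a resolvent of the part of the instance revealed so far, and use subharmonicity to control the effect of each query. The second line adapts ideas from \cite{BE} and \cite{BJLLS}; the sources are credited where they are used.

Section~\ref{sec:method} describes the model and a nested method that uses many gradient steps. Section~\ref{sec:analysis} proves the bounds and derives their consequences for \eqref{eq:cost}. Section~\ref{sec:final} lists what remains open.

\section{Methods with an Arbitrary Number of Gradient Steps}\label{sec:method}

A \emph{method with $R$ rounds} runs in phases $0,1,\dots,R$. During a phase, agent $i$ calls its oracle $x\mapsto(f_i(x),\nabla f_i(x))$ any number of times, and each call may depend on all that the agent has seen. Between two phases there is a round, in which every agent sends arbitrary messages to its neighbors. The agents know the graph and the parameters of the problem class, they share random bits, and arithmetic is free.

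The method has \emph{budget} $Q$ if it never makes more than $Q$ calls in total. It is \emph{$\epsilon$-accurate} if, on every instance satisfying Assumptions \ref{as:1} and \ref{as:2} below, with probability at least $2/3$ every agent outputs a point within distance $\epsilon$ of the solution $x^\star$. Thus $R^\star(Q)$ is the least $R$ among $\epsilon$-accurate methods with budget $Q$.

NEAR-DGD$^{t_c,t_g}$ belongs to this class, with $R=\sum_kt_c(k)$ and $Q=n\sum_kt_g(k)$. Let $\Delta$ be the diameter of the graph. Since $\Delta$ rounds deliver any message to all agents, Nesterov's method \cite[Section 2.2]{Nesterov} is $\epsilon$-accurate with
\begin{equation}\label{eq:agd}
R=O\big(\Delta\sqrt\kappa\log(\kappa/\epsilon)\big),\qquad Q=O\big(n\sqrt\kappa\log(\kappa/\epsilon)\big).
\end{equation}

We now define the \emph{annealed method}, which can use fewer rounds. For $t\ge0$ and $y\in\R^p$, let $\pi_i(t,y)$ be the probability density proportional to $e^{-\mathcal U}$, where
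\[
\mathcal U(x)=tf_i(x)+\tfrac12\|x\|^2-\ip yx .
\]
The method has parameters $\delta,H,N,K$, which are fixed in \eqref{eq:params}. Let $L$ be the smoothness constant, put $t_k=((1+\delta)^k-1)/L$, and let
\[
\psi(a)=e^a\quad(a\le H),\qquad \psi(a)=e^H(1+a-H)\quad(a>H).
\]
Starting from $y_{i,0}=0$, iteration $k=0,\dots,K-1$ consists of two operations.
\begin{itemize}
\item \emph{Gradient operation.} Agent $i$ draws independent samples $X_{i1},\dots,X_{iN}$ from $\pi_i(t_k,y_{i,k})$. Each is produced by Langevin steps, that is, gradient steps on $\mathcal U$ with added Gaussian noise.
\item \emph{Consensus operation.} The pairs $(X_{ij},f_i(X_{ij}))$ are sent to all agents in $\Delta$ rounds. Each agent obtains $(y_{i,k+1})_{i}$ from the least-norm minimizer of the convex function
\begin{equation}\label{eq:Phi}
\Phi(y,s)=\sum_{i=1}^n\Big[s_i+\frac1N\sum_{j=1}^N\psi\big(\ip{y_i-y_{i,k}}{X_{ij}}-(t_{k+1}-t_k)f_i(X_{ij})-s_i\big)\Big]
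\end{equation}
over $s\in\R^n$ and $\sum_iy_i=0$. If there is no minimizer, $y$ is left unchanged.
\end{itemize}
Finally, agent $1$ draws one sample from $\pi_1(t_K,y_{1,K})$ and sends it to everyone as the output. Table~\ref{tab} compares the resulting bounds.

\begin{table}[h]
\centering
\caption{Rounds and gradient evaluations on a fixed network at high accuracy.}\label{tab}
\begin{tabular}{llll}
\toprule
\textbf{Method}&\textbf{Evaluations $Q$}&\textbf{Rounds $R$}&\textbf{Reference}\\\midrule
NEAR-DGD$^{t_c(k),t_g(k)}$&$\tilde O(\kappa\ell)$&$\tilde O(\kappa^2\ell^2)$&\cite{BBW}\\
accelerated methods&$O(\sqrt\kappa\,\ell)$&$O(\sqrt\kappa\,\ell)$&\cite{KSR}, \eqref{eq:agd}\\
every method&at most $p/400$&$\Omega(\sqrt\kappa\,\ell)$&Theorem \ref{thm:small}\\
annealed method&at least $(\kappa p)^C$&$O(\sqrt{p/\log Q}\,\ell)$&Theorem \ref{thm:upper}\\
every method&at most $e^{cp}$&$\Omega(\sqrt{\min\{\kappa,p/\log(pQ)\}}\,\ell)$&Theorem \ref{thm:large}\\
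\bottomrule
\end{tabular}
\end{table}

\section{Complexity Analysis}\label{sec:analysis}

Throughout, $p\ge2$, $Q\ge1$, $0<\epsilon\le1/3$, and $\Pi_X$ is the orthogonal projection onto a subspace $X$.

\begin{assum}\label{as:1}
Every $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and $\kappa=L/\mu>1$.
\end{assum}
\begin{assum}\label{as:2}
The solution of \eqref{eq:prob} satisfies $\|x^\star\|\le1$.
\end{assum}

For the lower bounds, fix two sets of agents $A$ and $B$, each of size $\nu\ge1$, at graph distance $D\ge1$. Put
\[
\kb=1+2\nu(\kappa-1)/n\le\kappa .
\]
One can always take $\nu=1$ and $D=\Delta$. On a path, one can take both $\nu$ and $D$ proportional to $n$.

\begin{lem}\label{lem:blocks}
\textbf{(Alternating blocks)} Suppose that the functions of the agents outside $A\cup B$ are known in advance. Then a method with $R$ rounds can be simulated sequentially in $\lfloor R/D\rfloor+2$ blocks, where odd blocks call only oracles of $A$ and even blocks call only oracles of $B$.
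\end{lem}
\begin{proof}
Divide the phases into $\lfloor R/D\rfloor+1$ epochs of at most $D$ consecutive phases. An answer obtained in $A$ cannot influence $B$ within the same epoch, and conversely. Hence either set can be simulated first. Use the orders $AB,BA,AB,\dots$ in successive epochs, and merge adjacent blocks of the same set.
\end{proof}

\subsection{Fewer Gradient Evaluations than Dimensions}

Let $d=\lfloor p/4\rfloor$, and identify $\R^{4d}$ with $\mathcal H=\mathcal H_A\oplus\mathcal H_B$, where both summands are copies of $\mathbb C^d$. Let $U:\mathcal H_A\to\mathcal H_B$ and $V:\mathcal H_B\to\mathcal H_A$ be independent Haar unitary matrices, and fix a unit vector $b\in\mathcal H$. Define
\[
f_i(x)=\frac\mu2\|x-b\|^2+\frac{L-\mu}4\cdot
\begin{cases}\|x_B-Ux_A\|^2,&i\in A,\\ \|x_A-Vx_B\|^2,&i\in B,\\ 0,&\text{otherwise.}\end{cases}
\]
The at most three remaining coordinates enter only the first term, and we ignore them. Assumption~\ref{as:1} holds. Put
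\[
S(x_A,x_B)=(Vx_B,Ux_A),\qquad q=\frac{\sqrt{\kb}-1}{\sqrt{\kb}+1},\qquad\lambda=\log\frac1q\le\frac2{\sqrt{\kb}-1}.
\]
The operator $S$ is unitary, and the Hessian of $h$ is $n\mu[I+\frac{\kb-1}4(2I-S-S^*)]$. Since $(\kb-1)/4=q/(1-q)^2$, the solution satisfies
\begin{equation}\label{eq:xstar}
(I-qS)(I-qS^*)x^\star=(1-q)^2b .
\end{equation}
In particular, Assumption~\ref{as:2} holds.

A call to an oracle of $A$ can be answered from one product with $U$ (a \emph{forward probe}) and one with $U^*$ (a \emph{backward probe}). The same holds for $B$ and $V$. We consider adaptive sequences of at most $M$ probes, where $1\le M\le d/16$.

At any time, $S$ is known on the span of the inputs of forward probes and the outputs of backward probes. Let $E=E_A\oplus E_B$ be the orthogonal complement of this span. Let $F=SE=F_A\oplus F_B$, where $F_A=UE_A\subset\mathcal H_B$ and $F_B=VE_B\subset\mathcal H_A$. These spaces are determined by the history.

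After subtracting known components, a nontrivial probe of $U$ reveals unit vectors $u\in E_A$ and $v\in F_A$ with $Su=v$. By Haar invariance, given the history, $U$ is a uniformly random isometry from $E_A$ onto $F_A$. So in a forward probe $u$ is chosen and $v$ is uniform on the sphere of $F_A$. In a backward probe $v$ is chosen and $u$ is uniform on the sphere of $E_A$. In both cases,
\begin{equation}\label{eq:phase}
\text{the conditional law of $vu^*$ is invariant under multiplication by any $\omega\in\mathbb C$ with $|\omega|=1$.}
\end{equation}
Probes of $V$ are symmetric.

Let $S_0=S(I-\Pi_E)$ be the known part of $S$, and define
\[
\Gamma=\Pi_E(I-qS_0)^{-1},\qquad z=\Gamma b,\qquad\Theta=\Gamma|_F:F\to E,\qquad Y=-\log|\det\Theta|,
\]
where the determinant is taken in orthonormal bases. The vector $z$ is the part of the series $\sum_jq^jS^jb$ that leaves the explored subspace. The operator $\Theta$ is essentially the characteristic function of the contraction $S_0$ \cite{NF}. Initially $z=b$ and $\Theta=I$.

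\begin{lem}\label{lem:update}
\textbf{(Effect of one probe)} We have $\|\Gamma\|^2\le1/(1-q^2)$ and $\|\Theta\|\le1$. Suppose that $\Theta$ is invertible and a probe reveals $(u,v)$. Put $\alpha=u^*z$, $\chi=u^*\Theta v$ and $P=I-uu^*$. The new quantities satisfy
\begin{align}
(1-q\chi)z^+&=Pz+q(\alpha P\Theta v-\chi Pz),\label{eq:z}\\
|\det\Theta^+|&=|\det\Theta|\,\frac{|q-v^*\Theta^{-1}u|}{|1-q\chi|}.\label{eq:det}
\end{align}
\end{lem}
\begin{proof}
We have $\Gamma x=\sum_{j\ge0}q^j\Pi_ES_0^jx$ and $\|\Pi_ES_0^jx\|^2=\|S_0^jx\|^2-\|S_0^{j+1}x\|^2$. The Cauchy--Schwarz inequality gives the first bound.

For $x\in F$, let $y=(I-qS_0)^{-1}x$. Then $y=x+qS_0y$ is an orthogonal sum. Hence $\|\Pi_Ey\|^2=\|x\|^2-(1-q^2)\|S_0y\|^2$, which gives $\|\Theta\|\le1$.

The probe replaces $S_0$ by $S_0+vu^*$. By the Sherman--Morrison formula,
\[
\Gamma^+=P\Big(\Gamma+\frac q{1-q\chi}\,\Theta v\,u^*\Gamma\Big).
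\]
Applying this to $b$ gives \eqref{eq:z}. It also shows that, in bases beginning with $v$ and $u$, the matrix $\Theta^+$ is the Schur complement of the corner entry $\chi-1/q$ in $\Theta-q^{-1}uv^*$. The matrix determinant lemma now gives \eqref{eq:det}.
\end{proof}

\begin{lem}\label{lem:det}
\textbf{(Bounded determinant)} With probability at least $9/10$, we have $Y\le10M\lambda$ at all times.
\end{lem}
\begin{proof}
By \eqref{eq:phase}, we may replace $v$ by $\omega v$ in \eqref{eq:det} and average over the unit circle. By Jensen's formula, the mean of $\log|1-q\omega\chi|$ is zero, and the mean of $\log|q-\bar\omega v^*\Theta^{-1}u|$ is at least $\log q$. So $\Theta$ stays invertible almost surely, and each probe increases $Y$ by at most $\lambda$ in conditional expectation. Also $Y\ge0$, because $\|\Theta\|\le1$. If $Y_t$ is the value after $t$ probes, then $Y_t+(M-t)\lambda$ is a nonnegative supermartingale starting at $M\lambda$. The maximal inequality completes the proof.
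\end{proof}

The next lemma is where the rounds enter. A probe of $U$ moves the affected part of $z$ mostly into $\mathcal H_B$, where further probes of $U$ cannot reach it. We give that space a slightly larger weight. Put
\[
w=q^{-4},\qquad\|x\|_A^2=\|x_A\|^2+w\|x_B\|^2,\qquad\|x\|_B^2=w\|x_A\|^2+\|x_B\|^2 .
\]

\begin{lem}\label{lem:key}
\textbf{(No progress without communication)} Suppose that $z\ne0$ and $Y\le10M\lambda$. Then, conditionally on the history, any probe of $U$ satisfies
\[
\E\log\|z^+\|_A^2\ge\log\|z\|_A^2-3/d .
\]
The same holds for probes of $V$ with the norm $\|\cdot\|_B$.
\end{lem}
\begin{proof}
Let $m=\dim E_A\ge d-M$, so that $m-2\ge13d/16$. Put $s=|\alpha|^2/\|z\|_A^2\in[0,1]$. Since $u\in\mathcal H_A$, we have $\|Pz\|_A^2=(1-s)\|z\|_A^2$. Let $\Pi$ be the projection, orthogonal for $\|\cdot\|_A$, onto the complement of $\operatorname{span}\{u,z\}$.

Replace $v$ by $\omega v$ in \eqref{eq:z}. Since $\Pi Pz=0$ and $\Pi P=\Pi$,
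\[
|1-q\omega\chi|^2\,\|z^+\|_A^2=\|Pz+\omega g\|_A^2+q^2|\alpha|^2\|\Pi\Theta v\|_A^2
\]
for a vector $g$ that does not depend on $\omega$. The right side is the squared norm of a holomorphic vector function of $\omega\in\mathbb C$, so its logarithm is subharmonic. Its logarithmic mean over the circle is therefore at least the value at $\omega=0$. Using \eqref{eq:phase}, we obtain
\begin{equation}\label{eq:sub}
\E\log\frac{\|z^+\|_A^2}{\|z\|_A^2}\ge\E\log\big(1-s+s\,q^2\|\Pi\Theta v\|_A^2\big).
\end{equation}

For a backward probe, $s$ is dominated by a $\mathrm{Beta}(1,m-1)$ variable. The right side of \eqref{eq:sub} is then at least $\E\log(1-s)\ge-1/(m-1)\ge-3/d$.

For a forward probe, $s$ and $\Pi$ are fixed. By concavity of the logarithm, it suffices to prove
\begin{equation}\label{eq:goal}
\E\log\|\Pi\Theta v\|_A^2\ge2\lambda-3/d .
\end{equation}
Let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $\Theta$ as a map from $(F_A,\|\cdot\|)$ to $(E,\|\cdot\|_A)$. Then $\sigma_1^2\le w$.

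The subspace $F_0=F_A\cap E_B$ of $\mathcal H_B$ has dimension at least $d-M$. For $x\in F_0$ we have $S_0x=0$, hence $\Theta x=x$. As $\Theta$ is a contraction, also $\Theta^*x=x$. Let $G$ be the compression of $\Theta^*\Theta$ to $F_A$. It is the identity on $F_0$, and $\det G\ge\det\Theta^*\Theta=e^{-2Y}$ by interlacing and $\|\Theta\|\le1$. For $x\in F_A$,
\[
\|\Theta x\|_A^2\ge\|\Theta x\|^2+(w-1)\|\Pi_{F_0}\Theta x\|^2=x^*\big(G+(w-1)\Pi_{F_0}\big)x .
\]
Hence $\prod_j\sigma_j^2\ge w^{d-M}e^{-2Y}$, and
\begin{equation}\label{eq:sing}
\sum_{j=3}^m\log\sigma_j^2\ge4(d-M-2)\lambda-20M\lambda\ge2d\lambda .
\end{equation}

The projection $\Pi$ removes at most two dimensions, so the $j$th singular value of $\Pi\Theta|_{F_A}$ is at least $\sigma_{j+2}$. Let $\xi_j$ be the coordinates of $v$ in a right singular basis of this map, and put $T=\sum_{j\le m-2}|\xi_j|^2$. Then $T$ has law $\mathrm{Beta}(m-2,2)$, so $\E\log T=-\frac1{m-1}-\frac1{m-2}$. By concavity, symmetry and \eqref{eq:sing},
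\[
\E\log\|\Pi\Theta v\|_A^2\ge\E\log T+\E\sum_{j\le m-2}\frac{|\xi_j|^2}T\log\sigma_{j+2}^2\ge\frac{2d\lambda-2}{m-2}.
\]
This implies \eqref{eq:goal}.
\end{proof}

\begin{thm}\label{thm:small}
\textbf{(Lower bound for small budgets)} If $Q\le p/400$, then
\[
R^\star(Q)\ge D\Big(\frac{\sqrt{\kb}-1}8\,\log\frac1{3\kb^{3/2}\epsilon}-4\Big).
\]
This holds even if all local functions are quadratic.
\end{thm}
\begin{proof}
Run an $\epsilon$-accurate method on the random instance, in the blocks of Lemma~\ref{lem:blocks}, and let $\hat x$ be the output of agent $1$. Append two backward probes to compute $y=(I-qS^*)\hat x/(1-q)^2$, and two forward probes to compute $Sy$. This needs two more blocks. In total there are $J\le R/D+4$ blocks and at most $M=2Q+4\le d/16$ probes.

At the end, $\Pi_Ey=0$ and $S_0y=Sy$. Put $r=(I-qS)y-b$. Then $\Gamma(b+r)=\Pi_Ey=0$, so $z=-\Gamma r$. If $\|\hat x-x^\star\|\le\epsilon$, then \eqref{eq:xstar} gives $\|r\|\le\epsilon(1+q)^2/(1-q)^2=\kb\epsilon$. Therefore
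\begin{equation}\label{eq:success}
(1-q^2)\|z\|^2\le(\kb\epsilon)^2\quad\text{whenever the method succeeds.}
\end{equation}

Stop the process as soon as $Y>10M\lambda$, or otherwise at the end, and let $z_\tau$ be the vector at that time. Follow $\log\|z\|_A^2$ during blocks of $A$, and $\log\|z\|_B^2$ during blocks of $B$. This quantity is initially nonnegative. It loses at most $3/d$ in expectation at each probe, by Lemma~\ref{lem:key}. It loses at most $\log w=4\lambda$ at each change of norm, including a final change to the Euclidean norm. Hence $\E\log\|z_\tau\|^2\ge-4\lambda J-1$.

The variable $Z=-\log((1-q^2)\|z_\tau\|^2)$ is nonnegative by Lemma~\ref{lem:update}. Since $1/(1-q^2)\le\sqrt{\kb}$,
\[
\E Z\le4\lambda J+1+\tfrac12\log\kb .
\]
By Lemma~\ref{lem:det} and \eqref{eq:success}, $Z\ge2\log(1/(\kb\epsilon))$ with probability at least $2/3-1/10>1/2$. So $4\lambda J\ge\log(1/(3\kb^{3/2}\epsilon))$, and the bound on $\lambda$ gives the result.
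\end{proof}

Theorem~\ref{thm:small} shows that additional gradient steps, however they are organized, do not improve the order of the accelerated rate until their total is proportional to the dimension. For quadratics on a fixed network the threshold is sharp up to a constant, since $p+1$ evaluations determine $f_i$.

\subsection{Convergence of the Annealed Method}

We use four published facts. Let $X$ have a density proportional to $e^{-\mathcal U}$ on $\R^p$, with $\mathcal U$ convex.
\begin{itemize}
\item[(F1)] $\Var\,\mathcal U(X)\le p$ \cite{FMW}.
\item[(F2)] If $\mathcal U$ is $1$-strongly convex, then $\Var g(X)\le\E\|\nabla g(X)\|^2$ for $C^1$ functions $g$ \cite{BL}.
\item[(F3)] There is an absolute $C_0\ge1$ such that $(\E|\phi(X)|^j)^{1/j}\le C_0j(\E\phi(X)^2)^{1/2}$ for all affine $\phi$ and all $j\ge2$ (Borell's lemma, \cite[Section 2.4]{BGVV}).
\item[(F4)] Let $\mathcal U$ be $L'$-smooth and strongly convex, with condition number at most $\kappa$ and minimizer $x_0$, and let $\zeta<1/2$. Langevin steps started from $\mathcal N(x_0,I/L')$ come within total variation $\zeta$ of the law of $X$ after $O(\kappa^2p\,\zeta^{-2}(p\log\kappa+\log(1/\zeta))^2)$ steps \cite[Corollary 1]{Dal}.
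\end{itemize}
Expanding the exponential and using (F3), an affine $\phi$ with mean zero and variance $\sigma^2\le(6C_0)^{-2}$ satisfies
\begin{equation}\label{eq:mgf}
1\le\E e^{\phi(X)}\le1+15C_0^2\sigma^2 .
\end{equation}

Let $\mathcal A_i(t,y)$ be the logarithm of the normalizing integral of $\pi_i(t,y)$, and put
\[
\Psi(t)=\min\Big\{\sum_i\mathcal A_i(t,y_i):\ \sum_iy_i=0\Big\}.
\]
Each $\mathcal A_i$ is smooth. In $y$ it is superlinear and has a positive definite Hessian. So the minimizer $(y_i^t)_i$ is unique and smooth in $t$, with $y_i^0=0$. Optimality says that the densities $\pi_i^t=\pi_i(t,y_i^t)$ have a \emph{common mean}. This is a central path in the sense of the entropic barrier \cite{BE,AH}. We follow it with long steps, using Monte Carlo likelihood estimation \cite{GT} and the principle that importance sampling needs about $e^{\KL}$ samples \cite{CD}.

\begin{lem}\label{lem:path}
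\textbf{(Central path)} If $X_i\sim\pi_i^t$, then
\begin{equation}\label{eq:loc}
(1+2t\mu)\sum_i\E\|X_i-x^\star\|^2+\sum_i\E\|X_i\|^2\le3np .
\end{equation}
Moreover, $\sum_i\KL(\pi_i^{t_{k+1}}\,\|\,\pi_i^{t_k})\le11np\delta^2$ for every $k$.
\end{lem}
\begin{proof}
Integration by parts gives $\E\ip{t\nabla f_i(X_i)+X_i-y_i^t}{X_i-x^\star}=p$. We also have
\begin{align*}
\ip{\nabla f_i(x)}{x-x^\star}&\ge\ip{\nabla f_i(x^\star)}{x-x^\star}+\mu\|x-x^\star\|^2,\\
2\ip x{x-x^\star}&\ge\|x\|^2+\|x-x^\star\|^2-1 .
\end{align*}
Sum over $i$. The terms containing $y_i^t$ and $\nabla f_i(x^\star)$ vanish, because both families sum to zero and the means agree. This proves \eqref{eq:loc}.

Differentiating the partial minimum gives
\[
\Psi'(t)=-\sum_i\E f_i(X_i),\qquad\Psi''(t)=\min_{\sum_iu_i=0}\ \sum_i\Var\big(f_i(X_i)-\ip{u_i}{X_i}\big).
\]
The choice $u_i=\nabla f_i(x^\star)$ gives $\Psi''\le3L^2np$, by (F2) and \eqref{eq:loc}. The choice $u_i=y_i^t/t$ gives $t^2\Psi''\le2np+2\sum_i\E\|X_i\|^2\le8np$, by (F1), (F2) and \eqref{eq:loc}. Together these yield $\Psi''(t)\le21np/(t+1/L)^2$. Using the common mean again, the sum of the divergences equals
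\[
\Psi(t_k)-\Psi(t_{k+1})+(t_{k+1}-t_k)\Psi'(t_{k+1}).
\]
Since $t_{k+1}-t_k=\delta(t_k+1/L)$, Taylor's theorem bounds this by $21np\delta^2/2$.
\end{proof}

Let $r=1/(50C_0^2)$. For $(np)^{-1/2}\le\delta\le1$ and a large absolute constant $C_1$, set
\begin{equation}\label{eq:params}
K=\Big\lceil\frac{\log(1+300np\kappa/\epsilon^2)}{\log(1+\delta)}\Big\rceil,\qquad
H=2+\frac{64(22np\delta^2+1)}{r^2},\qquad N=\lceil C_1n^2p^4Ke^H\rceil .
\end{equation}
Call iterate $k$ \emph{centered} if $\sum_i\Var_{\pi_i^{t_k}}\ip{y_{i,k}-y_i^{t_k}}{X}\le r^2$. Iterate $0$ is centered. For a centered iterate, write $\pi_i=\pi_i^{t_k}$ and $\rho_i=\pi_i(t_k,y_{i,k})$. Then $\rho_i/\pi_i=e^{\phi}/\E_{\pi_i}e^{\phi}$ for an affine $\phi$ of mean zero, and \eqref{eq:mgf} gives
\begin{equation}\label{eq:ratios}
\sum_i\log\E_{\pi_i}[\pi_i/\rho_i]\le30C_0^2r^2\le1,\qquad\E_{\pi_i}[(\rho_i/\pi_i)^2]\le2 .
\end{equation}

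\begin{lem}\label{lem:step}
\textbf{(Bounded deviation from the path)} Suppose that iterate $k$ is centered and the samples are exact. Then iterate $k+1$ is centered with probability at least $1-1/(20K)$.
\end{lem}
\begin{proof}
Write $\pi_i'=\pi_i^{t_{k+1}}$, let $\E_i'$ be its expectation, and put $l_i=\log(\pi_i'/\rho_i)$. By the Donsker--Varadhan inequality, $\E_i'\log(\pi_i/\rho_i)\le\KL(\pi_i'\|\pi_i)+\log\E_{\pi_i}[\pi_i/\rho_i]$. With Lemma~\ref{lem:path} and \eqref{eq:ratios}, this gives
\[
\sum_i\KL(\pi_i'\|\rho_i)\le22np\delta^2+1 .
\]
Now $\KL(\pi_i'\|\rho_i)=\E_i'[l_i-1+e^{-l_i}]$, and the integrand is nonnegative. So the probabilities $\vartheta_i=\pi_i'(l_i>H-1)$ satisfy $\sum_i\vartheta_i\le r^2/64$.

Let $(y',s')$ be the feasible point at which the argument of $\psi$ in \eqref{eq:Phi} equals $l_i$; thus $y_i'=y_i^{t_{k+1}}$. Describe any feasible $(y,s)$ by the affine functions $\phi_i(x)=\ip{y_i-y_i'}x-(s_i-s_i')$, and write $\|\phi_i\|^2=\E_i'\phi_i^2$. The common mean gives $\sum_i(s_i-s_i')=-\sum_i\E_i'\phi_i$.

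For real $l$ and $\phi$,
\[
\psi(l+\phi)-\psi(l)\ge\psi'(l)\phi+\tfrac13e^l\mathbf 1_{l\le H-1}(\phi^2-\phi^4).
\]
Indeed, for $|\phi|\le1$ and $l\le H-1$ this follows from $e^\phi\ge1+\phi+\phi^2/3$, and otherwise from convexity. Writing $\hat\E_i$ for the sample average, we obtain
\begin{equation}\label{eq:emp}
\Phi(y,s)-\Phi(y',s')\ge\sum_i\Big(\hat\E_i[\psi'(l_i)\phi_i]-\E_i'\phi_i+\tfrac13\hat\E_i\big[e^{l_i}\mathbf 1_{l_i\le H-1}(\phi_i^2-\phi_i^4)\big]\Big).
\end{equation}

Consider the sphere $\sum_i\|\phi_i\|^2=r^2$, and first replace $\hat\E_i$ by $\E_{\rho_i}$. The first two terms combine to $-\E_i'[(1-e^{H-l_i})_+\phi_i]\ge-\sqrt{\vartheta_i}\|\phi_i\|$. By (F3) and Cauchy--Schwarz,
\[
\E_i'[\mathbf 1_{l_i\le H-1}(\phi_i^2-\phi_i^4)]\ge\big(1-16C_0^2\sqrt{\vartheta_i}-256C_0^4r^2\big)\|\phi_i\|^2\ge\tfrac34\|\phi_i\|^2 .
\]
So the right side of \eqref{eq:emp} has expectation at least $r^2/4-r^2/8=r^2/8$.

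To control the sampling error uniformly, write $\phi_i=\ip{a_i}{Z_i}$, where the $p+1$ entries of $Z_i$ form an orthonormal basis of the affine functions in $L^2(\pi_i')$. Then $\|a_i\|=\|\phi_i\|$. The samples enter \eqref{eq:emp} only through weighted averages of $Z_i$, $Z_i^{\otimes2}$ and $Z_i^{\otimes4}$, with weights at most $\min\{e^{l_i},e^H\}$. By (F3), each average has mean squared Frobenius error $O(e^Hp^4/N)$. By Chebyshev's inequality, with probability at least $1-1/(20K)$ all $3n$ errors are at most $r/(20\sqrt n)$.

On that event, the right side of \eqref{eq:emp} differs from its expectation by at most $r^2/10$ on the whole sphere, so it is positive there. By convexity, $\Phi$ has a minimizer and all minimizers lie inside the sphere. Hence iterate $k+1$ is centered.
\end{proof}

\begin{thm}\label{thm:upper}
\textbf{(Rounds of the annealed method)} There is an absolute constant $C$ such that, for $Q\ge(np\kappa\ell)^C$,
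\[
R^\star(Q)\le C\Delta\Big(1+\sqrt{\frac{np}{\log Q}}\Big)\log\frac{np\kappa}\epsilon .
\]
\end{thm}
\begin{proof}
The method uses $\Delta(K+1)$ rounds. With exact samples, all iterates are centered with probability at least $19/20$. Since $t_K\mu\ge300np/\epsilon^2$, \eqref{eq:loc} shows that the event $\|X-x^\star\|>\epsilon$ has probability at most $1/200$ under $\pi_1^{t_K}$. By \eqref{eq:ratios} and Cauchy--Schwarz, it has probability at most $1/10$ for the output.

It remains to produce the $N'=nNK+1$ samples. Put $\zeta=1/(20N')$. Each potential $\mathcal U$ has condition number at most $\kappa$ and smoothness $L'=O(np\kappa/\epsilon^2)$. Its minimizer $x_0$ satisfies $\E_{\rho_i}\|X-x_0\|^2\le p$, by integration by parts. At a centered iterate, \eqref{eq:loc} and \eqref{eq:ratios} give $\E_{\rho_i}\|X\|\le\sqrt{6np}$, so $\|x_0\|\le4\sqrt{np}$.

Therefore $O(\kappa\log(np\kappa/(\epsilon\zeta)))$ gradient steps from the origin locate $x_0$ within $\zeta/\sqrt{L'}$. Using this estimate changes the starting law in (F4) by at most $\zeta$ in total variation. Each sample can thus be coupled with an exact one, except with probability $2\zeta$. The total failure probability is at most $1/20+1/10+1/10<1/3$.

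The number of oracle calls is fixed in advance and is polynomial in $N'$, $p$, $\kappa$ and $\ell$. By \eqref{eq:params}, it is at most $(np\kappa\ell)^{C_2}\exp(C_2np\delta^2)$ for an absolute $C_2$. If $Q\ge(np\kappa\ell)^{2C_2}$, then $\delta^2=\min\{1,\log Q/(2C_2np)\}$ is admissible and respects the budget. Substituting it in $K$ gives the result.
\end{proof}

\subsection{A Matching Bound for Large Budgets}

Quadratics can be learned with a large budget, so a different instance is needed. We combine an alternating chain, as in \cite{AS,WS}, with the idea of a wall that hides undiscovered directions \cite{BJLLS}. Here each link has its own wall, which permits adaptive local queries and a geometric decay of the error. Put
\begin{equation}\label{eq:delta}
\eta=2\sqrt{\frac{\log(8pQ)}p},\qquad\gamma=\frac1{\sqrt{\kb-1}},\qquad\delta=\max\{4\eta,20\gamma\},
\end{equation}
and assume that $\delta\le1/2$. In this subsection $q=1-\delta$. Multiplying all $f_i$ by a constant, we may assume that $L-\mu=1/\gamma$ and $n\mu=2\nu\gamma$.

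Let $v_1,\dots,v_K$ be a uniformly random orthonormal system in $\R^p$, with $2\le K\le p/2$. Put $a_j=\sqrt\delta\,q^j$. Let $b_j=a_j$ for $j<K$, and $b_K=a_K/(1+q^2)$. Define
\[
x^\star=\sum_{j=1}^Ka_jv_j,\qquad r_k=2\eta\sum_{j=k+1}^Ka_j .
\]
Then $\|x^\star\|\le1$. The following objects depend on a sign $\sigma$, which is $+1$ for $A$ and $-1$ for $B$:
\begin{gather*}
y_j=\sigma(-1)^jb_j-\gamma a_j,\qquad z_j=a_j-\gamma y_j,\qquad y^k=\sum_{j\le k}y_jv_j,\qquad z^k=\sum_{j\le k}z_jv_j,\\
\mathcal K=\{0\le k<K:\ \sigma(-1)^{k+1}=1\}\cup\{K\}.
\end{gather*}
Note that $|y_j|,|z_j|\le2a_j$. With $\theta$ ranging over probability vectors on $\{0,\dots,K\}$, define the convex functions
\begin{align*}
w_k(\xi)&=\min_\theta\Big\{\Big\|\xi-\sum_j\theta_jz^j\Big\|+\sum_j\theta_j(r_k-r_j)_+\Big\},\\
g(\xi)&=\max_{k\in\mathcal K}\big\{\ip{y^k}\xi+r_kw_k(\xi)\big\},\\
\tilde g(x)&=\min_\xi\Big\{g(\xi)+\frac1{2\gamma}\|x-\xi\|^2\Big\}.
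\end{align*}
The Moreau envelope $\tilde g$ is $(1/\gamma)$-smooth, and its gradient is $(x-\xi)/\gamma$ at the minimizing $\xi$. Agents in $A\cup B$ receive $\frac\mu2\|x\|^2+\tilde g(x)$ with their own sign, and the others receive $\frac\mu2\|x\|^2$. Assumption~\ref{as:1} holds.

\begin{lem}\label{lem:sol}
\textbf{(Solution)} The point $x^\star$ minimizes $h$.
\end{lem}
\begin{proof}
Let $k\in\mathcal K$ with $k<K$. Backward induction gives $\sum_{j>k}(-1)^{j-k-1}a_jb_j=a_{k+1}^2/(1+q^2)$. Also $\sum_{j>k}a_j^2\le a_{k+1}^2/\delta$. Hence
\[
\ip{y^K-y^k}{z^K}=\sum_{j>k}(y_ja_j-\gamma y_j^2)\ge\Big(\frac12-\frac{5\gamma}\delta\Big)a_{k+1}^2\ge\frac{a_{k+1}^2}4\ge r_k^2 .
\]
Taking $\theta_K=1$ shows that $w_k(z^K)\le r_k$. So at $z^K$ the maximum defining $g$ is attained by $k=K$. That piece is linear, since $r_K=0$, and thus $y^K\in\partial g(z^K)$. As $x^\star=z^K+\gamma y^K$, we get $\nabla\tilde g(x^\star)=y^K$. The vectors $y^K$ for the two signs sum to $-2\gamma x^\star$, so $\nabla h(x^\star)=(n\mu-2\nu\gamma)x^\star=0$.
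\end{proof}

For $m\in\mathcal K$, define $w_k^m$ and $g^m$ by restricting both $k$ and the support of $\theta$ to $\{0,\dots,m\}$. These functions involve only $v_1,\dots,v_m$.

\begin{lem}\label{lem:hide}
\textbf{(Hidden directions)} Let $m\in\mathcal K$, $x\in\R^p$ and $X=\operatorname{span}\{v_1,\dots,v_m,x\}$. Suppose that $\|\Pi_Xv_j\|\le\eta$ for all $j>m$. Then the problem defining $\tilde g(x)$ has the same value and minimizer as
\begin{equation}\label{eq:trunc}
\min_{\xi\in X}\Big\{g^m(\xi)+\frac1{2\gamma}\|x-\xi\|^2\Big\}.
\end{equation}
\end{lem}
\begin{proof}
For $j>m$ we have $\|\Pi_X(z^j-z^m)\|\le r_m-r_j$. So, for all $\xi$ and $\theta$,
\[
\Big\|\xi-\sum_j\theta_jz^j\Big\|\ge\Big\|\Pi_X\xi-\sum_j\theta_jz^{\min\{j,m\}}\Big\|-\sum_{j>m}\theta_j(r_m-r_j).
\]
Adding the penalty term gives $w_k(\xi)\ge w_k^m(\Pi_X\xi)$ for $k\le m$. Hence $g(\xi)\ge g^m(\Pi_X\xi)$ for all $\xi$.

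Now let $\xi\in X$. For $k\le m$, clearly $w_k(\xi)\le w_k^m(\xi)$. The number $w_m^m(\xi)$ is the distance from $\xi$ to the convex hull of $z^0,\dots,z^m$, so it is at least the distance to $\operatorname{span}\{v_1,\dots,v_m\}$. For $k>m$ we therefore have
\[
w_k(\xi)\le w_m^m(\xi),\qquad\ip{y^k-y^m}\xi\le(r_m-r_k)\,w_m^m(\xi).
\]
So piece $k$ of $g$ is at most piece $m$ of $g^m$, and $g=g^m$ on $X$. Finally, $x\in X$, so projecting any $\xi\notin X$ onto $X$ strictly decreases the objective defining $\tilde g(x)$.
\end{proof}

\begin{thm}\label{thm:large}
\textbf{(Lower bound for large budgets)} If $\delta$ in \eqref{eq:delta} is at most $1/2$, then
\[
R^\star(Q)\ge D\Big(\min\Big\{\frac p2,\ \frac1{2\delta}\log\frac{\sqrt\delta}{2\epsilon}\Big\}-3\Big).
\]
\end{thm}
\begin{proof}
Take an $\epsilon$-accurate method with $R$ rounds, and put $K=\lfloor R/D\rfloor+3$. We may assume that $K\le p/2$. Simulate the method in the $K-1$ blocks of Lemma~\ref{lem:blocks}. The index $m$ belongs to $\mathcal K$ for the set that is active in block $m$. Answer the calls of that block by \eqref{eq:trunc}, allowing at most $Q$ calls in total. Treat the output $\hat x$ as one more query in block $K-1$.

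In this simulation, a query of block $m$ depends only on $v_1,\dots,v_m$ and the random bits. Given these, each later $v_j$ is uniform on the sphere of a space of dimension at least $p/2$. By the spherical cap bound \cite[Lemma 2.2]{Ball}, $\|\Pi_Xv_j\|>\eta$ has probability at most $2e^{-\eta^2p/4}=1/(4pQ)$. So, with probability at least $3/4$, the hypothesis of Lemma~\ref{lem:hide} holds at all queries and at $\hat x$.

On this event the simulation coincides with the true execution, by induction over the calls, and
\[
\|\hat x-x^\star\|\ge a_K\sqrt{1-\eta^2}\ge\tfrac12\sqrt\delta\,e^{-2\delta K}.
\]
The method succeeds with probability at least $2/3$, so the right side is at most $\epsilon$. Solving for $K$ completes the proof.
\end{proof}

\subsection{Work Complexity and Cost}

We now fix the network. In what follows, $c$, $C$ and all implied constants depend only on the network.

\begin{thm}\label{thm:main}
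\textbf{(Rounds as a function of the budget)} There are $c,C>0$ such that the following hold whenever $\kappa\ge C$ and $\epsilon\le(\kappa p)^{-2}$.
\begin{enumerate}
\item[(i)] If $C\sqrt\kappa\,\ell\le Q\le p/400$, then $R^\star(Q)=\Theta(\sqrt\kappa\,\ell)$. The lower bound holds for all $Q\le p/400$.
\item[(ii)] If $(\kappa p)^C\le Q\le e^{cp}$ and $\ell\le\sqrt p$, then $R^\star(Q)=\Theta\big(\sqrt{\min\{\kappa,p/\log Q\}}\;\ell\big)$.
\end{enumerate}
\end{thm}
\begin{proof}
Since $\log(np\kappa/\epsilon)=O(\ell)$, the upper bounds follow from \eqref{eq:agd} and Theorem~\ref{thm:upper}. For the lower bounds take $\nu=1$ and $D=\Delta$, so that $\kb=\Theta(\kappa)$.

In (i), the logarithm in Theorem~\ref{thm:small} is at least $\ell/4$. In (ii), we have $8/\sqrt p\le\delta\le1/2$ and $\delta^{-2}=\Theta(\min\{\kappa,p/\log Q\})$. The minimum in Theorem~\ref{thm:large} is then at least $\ell/(4\delta)$. In both cases the additive constants are absorbed when $C$ is large.
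\end{proof}

\begin{cor}\label{cor:both}
\textbf{(No method is optimal in both resources)} Let $\kappa=p^a$ with $1<a<2$ fixed, let $\epsilon=p^{-6}$, and let $p\to\infty$. Some $\epsilon$-accurate method uses $O(p^{a/2}\log p)$ evaluations. Some $\epsilon$-accurate method with a polynomial budget uses $O(\sqrt{p\log p})$ rounds. However, every $\epsilon$-accurate method satisfies
\[
Q>p/400\qquad\text{or}\qquad R=\Omega(p^{a/2}\log p).
\]
\end{cor}
\begin{proof}
The three claims follow from \eqref{eq:agd}, Theorem~\ref{thm:main}(ii) and Theorem~\ref{thm:main}(i), respectively.
\end{proof}

\begin{cor}\label{cor:cost}
\textbf{(Optimal cost)} Let $\kappa\ge C$ and $e^{-\sqrt p}\le\epsilon\le(\kappa p)^{-2}$, and put $\varrho=c_c/c_g$. The least value of \eqref{eq:cost} over $\epsilon$-accurate methods is
\[
\begin{cases}
\Theta(c_c\sqrt\kappa\,\ell),&1\le\varrho\le p/(\sqrt\kappa\,\ell),\\[2pt]
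\Theta\big(c_c\sqrt{\min\{\kappa,p/\log\varrho\}}\;\ell\big),&(\kappa p)^C\le\varrho\le e^{cp/2}.
\end{cases}
\]
\end{cor}
\begin{proof}
In the first range, \eqref{eq:agd} gives the upper bound. A method with $Q>p/400$ pays at least $c_gp/400\ge c_c\sqrt\kappa\,\ell/400$, and Theorem~\ref{thm:main}(i) covers all other methods.

In the second range, the budget $Q=\varrho$ gives the upper bound. A method with $Q>\varrho^2$ pays at least $c_c\varrho\ge c_c\sqrt\kappa\,\ell$. Any other method needs at least $R^\star(\varrho^2)$ rounds, and Theorem~\ref{thm:main}(ii) applies.
\end{proof}

Corollary~\ref{cor:cost} shows that the best method does depend on the prices, as anticipated in \cite{balCC,BBW}.

\section{Final Remarks \& Future Work}\label{sec:final}

On a fixed network, the value of multiple gradient steps depends on how the condition number and the budget compare with the dimension. If $\kappa\le p/\log p$, no polynomial budget improves the order of the accelerated number of rounds. If $\kappa=p^a$ with $1<a<2$, local steps can reduce the rounds to about $\sqrt p$, but they bring no improvement in order until their number is proportional to $p$. Beyond a polynomial budget the return diminishes like $1/\sqrt{\log Q}$.

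Three questions remain open. First, for $\kappa\gg p$ we have not determined $R^\star(Q)$ between $Q=p/400$ and $Q=(\kappa p)^C$. In particular, we do not know whether $\tilde O(p)$ evaluations and $\tilde O(\sqrt p)$ rounds can be attained together. Second, the bounds match for a fixed network, but not in their dependence on $n$. Third, the annealed method saves rounds and not bandwidth. Its messages are long and the exponent $C$ is large, so it establishes a complexity bound and is not proposed for practical use.

\end{document}
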